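\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
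\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{Arbitrarily slow linear minimizer-estimators in the noncommutative moment-sum-of-squares hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In commutative polynomial optimization with Archimedean constraints, optimal solutions of the moment relaxations approach the minimizers at a polynomial rate. We determine what remains of this for noncommuting variables. For every computable sequence $r_d\searrow0$ we construct a trace optimization problem and a Bell inequality, with rational coefficients and a fixed number of variables, whose relaxations have the exact value from level two on and whose minimizer is unique and finite-dimensional. Nevertheless, at each level $d$ some optimal solution misses the minimizer by at least $r_d$. This is sharp, since rational data, finite convergence and uniqueness always give a computable rate. In particular, there is no dimension-free \L{}ojasiewicz inequality. Using $\mathrm{MIP}^*=\mathrm{RE}$, we also obtain Bell inequalities that robustly self-test a maximally entangled pair of qutrits, but whose robustness obeys no computable rate. Without uniqueness, we characterize the sets of optimal first moments of rational problems with finite convergence: they are the non-empty convex subsets of the cube cut out by a recursively enumerable family of half-spaces. Finally, we show that uniform rates for the optimal values do transfer to the estimators after almost every linear perturbation of the cost.
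\end{abstract}

\section{Introduction}

The moment-sum-of-squares (SoS) hierarchy was carried over from polynomial optimization~\cite{lasserre} to noncommuting variables in~\cite{npa,dltw,pna}, see also the book~\cite{bkp}. There it addresses problems of the form
\begin{equation}\label{eq:pop}
    f^\star:=\min_{\varphi}\varphi(f),
\end{equation}
where $f$ is a polynomial in operators of unrestricted dimension and $\varphi$ ranges over states or over traces. Its best known use is the computation of quantum bounds for Bell inequalities. In this application the minimizer matters as much as the value. \textit{Self-testing}~\cite{supic} infers the state and the measurements of a device from an almost optimal Bell value, and the hierarchy is a standard tool for making this inference quantitative~\cite{swap}.

For commuting variables and Archimedean constraints, Schlosser~\cite{schlosser} proved that convergence rates pass from the values to the minimizers. Every optimal solution of the $d$-th relaxation is polynomially close to a measure on the set of minimizers. If the minimizer is unique, the linear pseudo-moments therefore estimate it at a polynomial rate. The argument has two ingredients. One is an effective Positivstellensatz~\cite{baldi}, of which optimal versions have since been announced~\cite{optimal}. The other is the \L{}ojasiewicz inequality, by which a small excess cost forces a polynomially small distance to the minimizers. The extension to noncommuting variables is proposed in~\cite[Section 8]{schlosser}.

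The known obstructions to such an extension concern the \textit{values}. They cannot be approximated uniformly in the problem~\cite{mip,lin}, and they need not be reached at a finite level~\cite{fanizza,pakhunov,chaturvedi}. This leaves open the case of main interest in self-testing, where the value has an SoS certificate and the minimizer is unique and finite-dimensional. Positive results in this direction rest on additional structure, such as almost flat moment matrices~\cite{kpv} or stable defining relations~\cite{mps,zhao}. It is also known that uniqueness among finite-dimensional strategies does not imply any robustness~\cite{counter}. To our knowledge, it was not known whether a self-test that \textit{is} robust must be polynomially robust.

We settle the worst case of these questions. Our main result, Theorem~\ref{thm:main}, starts from any computable sequence $r_d\searrow0$. It produces a trace problem and a Bell inequality whose relaxations are exact at level two and level one, respectively, and whose minimizer is unique and finite-dimensional. At each level $d$, some optimal solution has an estimator with error at least $r_d$. There are also matrices with excess cost at most $2^{-d}$ at distance at least $r_d$ from the minimizer. Thus the \L{}ojasiewicz inequality fails, and so does every substitute with a logarithmic, iterated logarithmic or other computable modulus. The coefficients are rational, and the number of variables does not depend on $r$. Proposition~\ref{prop:computable} shows that nothing slower can happen under these assumptions.

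Two further theorems describe what happens when uniqueness is weakened. Without uniqueness, Theorem~\ref{thm:sets} determines all sets of optimal first moments of rational problems with finite convergence, and the estimators need not approach these sets at any computable rate. For robust self-testing in the usual finite-dimensional sense, Theorem~\ref{thm:semi} shows that the robustness, as a function of the Bell value, can be as poor as any rate that is approximable from below. This is again sharp, and it includes rates slower than all computable ones. Only this last theorem uses $\mathrm{MIP}^*=\mathrm{RE}$.

The common tool is Theorem~\ref{thm:compile}, which replaces a recursively enumerable list of operator inequalities by finitely many equations. Violating a late entry of the list then costs exponentially little. The statement is in the spirit of Higman's embedding theorem~\cite{higman}. The closest earlier construction is that of Mehta, Slofstra and Zhao~\cite{msz}, continued in~\cite{fanizza}, who combine group embeddings with projections of halving trace. We borrow the halving. Undecidability within a fixed Bell scenario goes back to~\cite{fms}.

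The text is organized as follows. Sections~\ref{sec:notation} and~\ref{sec:prelim} fix the setting, and Section~\ref{sec:encode} contains the constructions. Section~\ref{sec:main} treats the convergence of the estimators, and Section~\ref{sec:semi} treats finite-dimensional self-tests. In Section~\ref{sec:discussion} we discuss other estimators and generic costs. Section~\ref{sec:conclusion} concludes.

\section{Notation}\label{sec:notation}

Tuples are written in bold font. For a group $\Gamma$ with given generators, we call the elements of $\CC[\Gamma]$ polynomials. The involution is given by $w^*=w^{-1}$ on words, and the degree is the largest word length. A polynomial is \textit{dyadic} if its coefficients lie in $\mathbb{Z}[1/2]$. The free group on $U_1,\ldots,U_n$ is $\F_n$, and throughout the text we set
\begin{equation}\label{eq:t}
    X_j:=\tfrac12(U_j+U_j^*),\qquad t:=\tfrac12(1-X_1)=\tfrac14(1-U_1)^*(1-U_1).
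\end{equation}
For operators, $\norm{\cdot}$ is the operator norm, and a contraction is an operator of norm at most one. We write $M_m$ for the complex $m\times m$ matrices, $e_{ij}$ for matrix units, and $\tr$ for the \textit{normalized} trace. By the singular value decomposition, each contraction in $M_m$ is the average of two unitaries.

\section{Preliminaries}\label{sec:prelim}

\subsection{Moment-SoS hierarchy for noncommutative optimization}

A \textit{state} on $\CC[\Gamma]$ is a linear form $\varphi$ with $\varphi(1)=1$ and $\varphi(q^*q)\geq0$ for all $q$. It is a \textit{trace} if also $\varphi(uv)=\varphi(vu)$. By the GNS construction, every state is given by a unitary representation and a cyclic unit vector. We consider two versions of (\ref{eq:pop}).

\begin{definition}[Trace problems and Bell problems]
In a trace problem, $\Gamma=\F_n$, the cost $f$ is self-adjoint, and the admissible states are the traces. In a Bell problem, $\Gamma$ is generated by $A_0,\ldots,A_N,B_0,\ldots,B_N$ subject to $A_i^2=B_j^2=1$ and $A_iB_j=B_jA_i$. The cost is a real combination of $1,A_i,B_j,A_iB_j$, and all states are admissible.
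\end{definition}

Let $\cL_d$ be the set of linear forms $L$ on the polynomials of degree at most $2d$ with $L(1)=1$ and $L(q^*q)\geq0$ for $\deg q\leq d$. For trace problems we also require $L(uv)=L(vu)$ for words of total length at most $2d$. For $2d\geq\deg f$, the $d$-th moment relaxation is
\begin{equation}\label{eq:relax}
    m_d^\star(f):=\min\{L(f):L\in\cL_d\}.
\end{equation}
It is \textit{exact} if $m_d^\star(f)=f^\star$, and we speak of \textit{finite convergence} if some level is exact.

\begin{lem}[{\cite{npa,pna,bkp}}]\label{lem:compact}
The sets $\cL_d$ are compact. Any sequence $L_k\in\cL_{d_k}$ with $d_k\to\infty$ has a subsequence that converges pointwise to an admissible state. In particular, $m_d^\star(f)\nearrow f^\star$.
\end{lem}

\begin{proof}
The Cauchy--Schwarz inequality gives $|L(w)|\leq1$ for all words of length at most $2d$. A diagonal argument gives the subsequence, and the defining conditions pass to the limit.
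\end{proof}

Our costs come from equations. A \textit{system} is a finite set $G\subset\Q[\F_n]$. A \textit{solution} is a tuple $\bU$ of unitaries on a non-zero Hilbert space with $g(\bU)=0$ for all $g\in G$. We set
\begin{equation*}
    f_G:=\sum_{g\in G}g^*g .
\end{equation*}
If a trace $\tau$ satisfies $\tau(f_G)=0$, then its GNS representation is a solution, because $\tau(w^*g^*gw)=\tau(g^*g)=0$ for all words $w$. If such a trace exists and $G$ has degree at most two, then level two is exact. We write $\tau_\one$ for evaluation at $\one=(1,\ldots,1)$.

\subsection{Minimizer estimation and self-testing}

As in~\cite{schlosser}, we estimate a minimizer by the lowest pseudo-moments of a solution $L$ of (\ref{eq:relax}). These are the numbers $L(X_j)$ for trace problems and the correlations $L(A_iB_j)$ for Bell problems.

A \textit{strategy} consists of finite-dimensional Hilbert spaces $H_A,H_B$, self-adjoint unitaries $A_i$ on $H_A$ and $B_j$ on $H_B$, and a unit vector $\psi\in H_A\otimes H_B$. Thus strategies are always finite-dimensional, pure and projective. A strategy defines a state, and hence has a cost. It is \textit{$\delta$-close} to a reference strategy $(\tilde A,\tilde B,\tilde\psi)$ if there are isometries $V_A:H_A\to\tilde H_A\otimes H_A'$ and $V_B:H_B\to\tilde H_B\otimes H_B'$ and a unit vector $\xi\in H_A'\otimes H_B'$ with
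\begin{equation}\label{eq:close}
    \norm{(V_A\otimes V_B)(A\otimes B)\psi-\big((\tilde A\otimes\tilde B)\tilde\psi\big)\otimes\xi}\leq\delta
\end{equation}
for all $A\in\{1,A_0,\ldots,A_N\}$ and $B\in\{1,B_0,\ldots,B_N\}$.

\begin{definition}[{Robust self-test; see~\cite{supic}}]
Let $b$ be a Bell cost with $b^\star=0$, attained by a reference strategy. The robustness $\omega(\varepsilon)$ is the infimum of all $\delta$ such that every strategy of cost at most $\varepsilon$ is $\delta$-close to the reference. We say that $b$ robustly self-tests the reference if $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.
\end{definition}

By (\ref{eq:close}), the correlations of a strategy of cost at most $\varepsilon$ differ from those of the reference by at most $2\omega(\varepsilon)$.

\subsection{Computability}

\begin{definition}[Rates]
A rate is a non-increasing sequence $(r_d)_{d\geq1}$ in $(0,1]$ with limit zero. It is computable if its terms are rational and are produced by an algorithm. It is approximable from below if $\{(d,s)\in\N\times\Q:s<r_d\}$ is recursively enumerable.
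\end{definition}

\begin{example}\label{ex:beaver}
Number the Turing machines by $k\geq0$. Let $r_d$ be the sum of $2^{-k-1}$ over all $k$ for which the $k$-th machine halts after more than $d$ steps. This rate is approximable from below. It is not bounded by a multiple of a computable rate, since any $d$ with $r_d<2^{-k-1}$ bounds the halting time of the $k$-th machine.
\end{example}

A \textit{program} is an index of a partial computable function $j\mapsto q_j$, whose values we read as dyadic polynomials in $U_1,\ldots,U_n$. Its \textit{list} is $q_1,q_2,\ldots$, cut off at the first undefined entry. We use three classical facts. Counter machines are universal~\cite{minsky}. The first-order theory of the reals is decidable~\cite{tarski}. Finally, by Kleene's recursion theorem~\cite{rogers}, a program may use its own index in computing its list.

\section{From enumerable constraints to optimization problems}\label{sec:encode}

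\subsection{Finitely many equations}

The mechanism is already visible in a small example.

\begin{example}\label{ex:tree}
For a number $\lambda\in[0,1]$, consider contractions $Y,J_0,J_1,K_0,K_1$ with
\begin{equation*}
    \sum_aJ_a^*J_a=1,\qquad\sum_aK_a^*K_a=1,\qquad YJ_a=0,\qquad YK_a=K_a(Y+\lambda).
\end{equation*}
Then $0,\lambda,2\lambda,\ldots$ are eigenvalues of $Y$, so $\lambda=0$. However, for $\lambda=1/T$ the equations can be solved up to an exponentially small error. Take an orthonormal basis indexed by the binary strings $\sigma$ of length at most $T$, and call $\theta(\sigma):=T-|\sigma|$ the time of $\sigma$. Let
\begin{equation*}
    \hat K_a:=\sum_{|\sigma|<T}e_{\sigma,a\sigma}
\end{equation*}
delete a leading letter $a$. Let $\hat J_0$ be the projection onto the $2^T$ strings of time zero. Let $\hat J_1$ vanish on these strings and map the other $2^T-1$ strings injectively to strings of time zero. With $\emptyset$ the empty string,
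\begin{equation}\label{eq:tree}
    \sum_a\hat J_a^*\hat J_a=1,\qquad\sum_a\hat K_a^*\hat K_a=1-e_{\emptyset\emptyset},\qquad\tr e_{\emptyset\emptyset}=\frac1{2^{T+1}-1}\leq2^{-T}.
\end{equation}
For matrices $z_0,\ldots,z_T$ of equal size we write $D(z_0,\ldots,z_T):=\sum_\sigma z_{\theta(\sigma)}\otimes e_{\sigma\sigma}$. The contraction $Y=D(0,\lambda,\ldots,T\lambda)$ satisfies the last two equations exactly.
\end{example}

We will replace the step $Y\mapsto Y+\lambda$ by a step of an arbitrary computation. The following observation keeps the degrees small.

\begin{rem}[Reduction to degree two]\label{rem:degree}
Given a system of degree $\rho$, introduce a unitary variable for each reduced word of length $2,\ldots,\rho$. Require it to equal the variable of the word without its last letter, multiplied by that letter. The original equations become linear in the variables and their adjoints. The new system has degree at most two, its solutions correspond bijectively to the old ones, and every tuple of unitary matrices extends to one of the same cost. The new number of variables depends only on the old one and on $\rho$.
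\end{rem}

\begin{thm}\label{thm:compile}
For each $n\geq1$ there are $N\geq n$ and an algorithm that assigns to every program, with list $q_1,q_2,\ldots$ in $n$ variables, a system $G$ of degree at most two in $N$ variables with the following properties.
\begin{enumerate}
    \item[a)] Every solution $\bU$ of $G$ satisfies $\norm{q_j(U_1,\ldots,U_n)}\leq1$ for all entries of the list.
    \item[b)] Let $T\geq1$, and let $U_1,\ldots,U_n$ be unitary matrices with $\norm{q_j(U_1,\ldots,U_n)}\leq1$ for all entries with $j\leq T$. Then there is a tuple $\bV$ of unitary matrices with $V_j=U_j\otimes1$ for $j\leq n$ and $\tr f_G(\bV)\leq2^{-T}$.
\end{enumerate}
\end{thm}

\begin{proof}
We build a machine that evaluates the $q_j$ one after the other, and then write its transitions as equations.
\begin{enumerate}
\item \textit{Evaluating a polynomial:} Consider two registers $y_1,y_2$ with values in $\Q[\F_n]$ and the instructions
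\begin{equation}\label{eq:instr}
    y_1\leftarrow0,\quad y_1\leftarrow y_1\pm y_2,\quad y_1\leftarrow2y_1,\quad y_2\leftarrow1,\quad y_2\leftarrow\tfrac12y_2,\quad y_2\leftarrow U_j^{\pm1}y_2 .
\end{equation}
A dyadic polynomial can be written as $q=2^\beta\sum_{l=1}^{M}\pm2^{-\alpha}w_l$, with words $w_l$ and integers $\alpha,\beta\geq0$ such that $M\leq2^\alpha$. To evaluate it, we clear $y_1$, form each $2^{-\alpha}w_l$ in $y_2$, add it to $y_1$ with its sign, and finally double $y_1$ exactly $\beta$ times. At the end $y_1=q$. For unitaries with $\norm{q(\bU)}\leq1$, all intermediate values are contractions.

\item \textit{The machine:} There is a deterministic counter machine, depending only on $n$, that starts with a program in its first counter, computes the list, and issues the instructions of Step 1 for each entry in turn. It never stops. If the list is finite, it remains in the computation of the first undefined entry. The machine has finitely many transitions $\gamma$, each with a source and a target control state. A transition increments a counter, decrements a positive counter, confirms that a counter is zero, or executes one of the instructions (\ref{eq:instr}). In each configuration exactly one transition is allowed.

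We store the rest of the configuration in scalar registers $y_3,y_4,\ldots$ with values in $(0,1]$. The $k$-th control state is stored as $1/k$, and a counter value $k$ as $2^{-k}$. Each transition then acts by maps
\begin{equation*}
    y_i\leftarrow\phi_{\gamma,i}(\vy)=\alpha_{\gamma,i}+\sum_j\beta_{\gamma,i,j}\,y_j,\qquad\alpha_{\gamma,i}\in\Q,\quad\beta_{\gamma,i,j}\in\Q[\F_n].
\end{equation*}
It also has \textit{guards} of the form $y_i=c$ on scalar registers, which express its source state and, if present, its zero test. A transition that is not allowed either violates a guard, or decrements an empty counter and so writes the scalar $2$ into a register.

Let $\vy^{(s)}$ be the registers after $s$ steps, with $y^{(0)}_1=y^{(0)}_2=0$, and let $\gamma_s$ be the transition taken next. The entries of $\vy^{(0)}$ are rational numbers.

\item \textit{The equations:} We take variables $Y_i,J_a,K_{\gamma,a}$ with $a\in\{0,1\}$. Each of them stands for the average of two new unitary variables, and is therefore a contraction. We require that $J_a$ and $K_{\gamma,a}$ commute with $U_1,\ldots,U_n$, and that
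\begin{align}
    &\textstyle\sum_aJ_a^*J_a=1, &&\textstyle\sum_{\gamma,a}K_{\gamma,a}^*K_{\gamma,a}=1,\label{eq:sum}\\
    &Y_iJ_a=y_i^{(0)}J_a, &&Y_iK_{\gamma,a}=K_{\gamma,a}\,\phi_{\gamma,i}(\bY),\label{eq:step}\\
    &K_{\gamma,a}(Y_i-c)=0 &&\text{for each guard }y_i=c\text{ of }\gamma.\label{eq:guard}
\end{align}
Applying Remark~\ref{rem:degree} gives $G$. The program enters only through the coefficients $y_i^{(0)}$, so $N$ depends only on $n$.

\item \textit{Proof of a):} Fix a solution, and evaluate each $y_i^{(s)}$ at $U_1,\ldots,U_n$. We claim that for each $s$ there is a finite family $\cK_s$ of operators that commute with $U_1,\ldots,U_n$ and satisfy
\begin{equation}\label{eq:kraus}
    \sum_{K\in\cK_s}K^*K=1,\qquad Y_iK=y_i^{(s)}K\quad\text{for all }i\text{ and }K\in\cK_s .
\end{equation}
For $s=0$ take $J_0,J_1$. Given $\cK_s$, let $\cK_{s+1}$ consist of all products $K'=K_{\gamma,a}K$ with $K\in\cK_s$. The first identity follows from (\ref{eq:sum}). An operator that commutes with a unitary also commutes with its adjoint. Hence (\ref{eq:step}) gives
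\begin{equation*}
    Y_iK'=K_{\gamma,a}\,\phi_{\gamma,i}(\vy^{(s)})K=\phi_{\gamma,i}(\vy^{(s)})K' .
\end{equation*}
For $\gamma=\gamma_s$ this is the second identity. For $\gamma\neq\gamma_s$ we show $K'=0$. If a guard $y_i=c$ is violated, then (\ref{eq:guard}) gives $(y_i^{(s)}-c)K'=0$ with a non-zero scalar factor. Otherwise $Y_iK'=2K'$ for some $i$, while $Y_i$ is a contraction. This proves the claim.

Let $y=y_1^{(s)}$. Every $K\in\cK_s$ commutes with $y^*y$, so (\ref{eq:kraus}) yields
\begin{equation*}
    y^*y=\sum_KK^*y^*yK=\sum_KK^*Y_1^*Y_1K\preceq1 .
\end{equation*}
Each entry of the list equals $y_1^{(s)}$ for some $s$, and a) follows.

\item \textit{Proof of b):} During its first $T$ steps the machine evaluates only entries $q_j$ with $j\leq T$. By Step 1, the matrices $y_i^{(s)}$ with $s\leq T$ are contractions. In the notation of Example~\ref{ex:tree}, set
\begin{equation*}
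    Y_i:=D(y_i^{(0)},\ldots,y_i^{(T)}),\qquad J_a:=1\otimes\hat J_a,\qquad K_{\gamma,a}:=1\otimes\hat K_a\Pi_\gamma ,
\end{equation*}
where $\Pi_\gamma$ projects onto the strings $\sigma$ with $\gamma_{\theta(\sigma)}=\gamma$. We write each of these contractions as the average of two unitaries. The operators $J_a$ and $K_{\gamma,a}$ commute with $U_j\otimes1$. The range of $J_a$ has time zero. The operator $K_{\gamma,a}$ increases the time by one and vanishes at all times $s$ with $\gamma_s\neq\gamma$. Thus (\ref{eq:step}) and (\ref{eq:guard}) hold. By (\ref{eq:tree}), the only equation that fails is the second one in (\ref{eq:sum}), and its defect is a projection of normalized trace at most $2^{-T}$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Making the minimizer unique}

The auxiliary variables in Theorem~\ref{thm:compile} are far from unique. We multiply them by the element $t$ from (\ref{eq:t}), so that they disappear when $U_1=1$.

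\begin{lem}\label{lem:collapse}
From a system $G$ of degree at most two in $N$ variables one can compute a system $G'$ of degree at most two, whose number of variables depends only on $N$, with the following properties.
\begin{enumerate}
    \item[a)] The tuple $\one$ solves $G'$.
    \item[b)] If $G'$ has a solution other than $\one$ in a von Neumann algebra $\cM$, then for some projection $0\neq p\in\cM$ the system $G$ has a solution $\bU$ in $p\cM p$ such that $t(\bU)$ is invertible and commutes with all $U_j$.
    \item[c)] For unitary matrices $\bU$ with scalar $U_1$ there are unitary matrices $\bV$ with $V_1=U_1$ and $\tr f_{G'}(\bV)\leq\tr f_G(\bU)$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the unitary variables $U_1$ and $W_j,W_j'$ for $2\leq j\leq N$, and abbreviate
\begin{equation*}
    Z_1:=tU_1,\qquad Z_j:=\tfrac12(W_j+W_j')-1+t .
\end{equation*}
For a word $w$, let $w(Z)$ arise by replacing $U_j$ with $Z_j$ and $U_j^{-1}$ with $Z_j^*$. We require that $t$ commutes with all $W_j,W_j'$, and that
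\begin{equation*}
    Z_j^*Z_j=Z_jZ_j^*=t^2,\qquad\sum_wg_w\,t^{2-|w|}\,w(Z)=0\quad\text{for all }g=\sum_wg_ww\in G .
\end{equation*}
Applying Remark~\ref{rem:degree} gives $G'$. At $\one$ we have $t=0$ and $Z_j=0$, which shows a).

Consider a solution. If $t=0$, then $U_1=1$ and $Z_j=0$. Hence $W_j+W_j'=2$, which forces $W_j=W_j'=1$. So a solution other than $\one$ has $t\neq0$, and the spectral projection $p$ of $t$ for some interval $[\eta,1]$ with $\eta>0$ is non-zero. It commutes with all variables. The operators $t^{-1}Z_jp$ are unitaries in $p\cM p$ and solve $G$, and the first of them is $U_1p$. This shows b).

In c), $t$ is a number in $[0,1]$. Choose $W_j,W_j'$ with average $1-t+tU_j$, which is a contraction. Then $Z_j=tU_j$, and the cost is $t^4\tr f_G(\bU)$.
\end{proof}

\subsection{Passing to Bell inequalities}

Bell inequalities can enforce affine relations among projections, an idea we take from~\cite{dpp,mps}. To express products by such relations, we use $3\times3$ block matrices, in the manner of von Staudt's coordinatization.

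\begin{lem}\label{lem:blocks}
For each $n$ there are self-adjoint unitaries $\Theta_0,\ldots,\Theta_N\in M_3\otimes\CC[\F_n]$ that have rational coefficients, generate this algebra, and satisfy $\Theta_j\Theta_0=\mathrm{diag}(U_j,U_j^*,1)$ for $1\leq j\leq n$. From a system $G$ of degree at most two in $n$ variables one can compute a finite family $\Lambda$ of rational affine forms in $N+1$ variables such that:
\begin{enumerate}
    \item[a)] For each trace $\tau$ we have $\sum_{\ell\in\Lambda}(\tr\otimes\tau)(\ell(\Theta)^2)=\frac23\tau(f_G)$.
    \item[b)] Any self-adjoint unitaries $A_0,\ldots,A_N$ on a non-zero Hilbert space with $\ell(A)=0$ for all $\ell\in\Lambda$ are unitarily equivalent to $\Theta_0(\bU),\ldots,\Theta_N(\bU)$ for a solution $\bU$ of $G$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\cW$ be the set of words of length at most two. For $1\leq i<j\leq3$ and $w\in\cW$ put $H_{ij}(w):=e_{ij}\otimes w+e_{ji}\otimes w^*$. The elements $E_i:=e_{ii}\otimes1$ and
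\begin{equation}\label{eq:proj}
\begin{aligned}
    P_{ij}^\pm(w)&:=\tfrac12\big(E_i+E_j\pm H_{ij}(w)\big),\\
    Q_{ij}(w)&:=\tfrac15\big(4E_i+E_j+2H_{ij}(w)\big),\\
    R(u,v)&:=\tfrac13\big(1+H_{12}(u)+H_{23}(v)+H_{13}(uv)\big)\qquad(u,v,uv\in\cW)
\end{aligned}
\end{equation}
are projections. The $\Theta_i$ are the elements $2P-1$, with $P$ running through these projections. We let $\Theta_0$ come from $P_{12}^+(1)$ and $\Theta_j$ from $P^+_{12}(U_j)$. The first assertions are then immediate.

The forms in $\Lambda$ express the following affine relations among the projections, where $H_{ij}(w)$ now abbreviates $P^+_{ij}(w)-P^-_{ij}(w)$: the identity $E_1+E_2+E_3=1$, the identities (\ref{eq:proj}), and $\sum_wg_wH_{12}(w)=0$ for $g\in G$. At $\Theta$, only the forms of the last kind can be non-zero. They take the values $e_{12}\otimes g+e_{21}\otimes g^*$, which gives a).

For b), take any projections that satisfy the relations. Projections whose sum is a projection are mutually orthogonal. Hence the $E_i$ are mutually orthogonal, and $H=H_{ij}(w)$ is a self-adjoint unitary on the range of $E_i+E_j$ and vanishes on its complement. The same holds for
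\begin{equation*}
    2Q_{ij}(w)-E_i-E_j=\tfrac35(E_i-E_j)+\tfrac45H .
\end{equation*}
Squaring shows that $H$ anticommutes with $E_i-E_j$. Thus $H=h_{ij}(w)+h_{ij}(w)^*$, where $h_{ij}(w):=E_iHE_j$ maps the range of $E_j$ unitarily onto that of $E_i$. The $(1,3)$ block of $R(u,v)^2=R(u,v)$ reads
\begin{equation*}
    h_{12}(u)\,h_{23}(v)=h_{13}(uv).
\end{equation*}
Identify the three ranges by means of $h_{12}(1)$ and $h_{23}(1)$. Taking $u=1$ or $v=1$ shows that $h_{12}=h_{23}=h_{13}=:h$. Then $h(u)h(v)=h(uv)$, so $h(w)=w(\bU)$ for the unitaries $h(U_j)$. The last relations state that $\bU$ solves $G$.
\end{proof}

Let $\vc_\ell$ be the linear part of $\ell\in\Lambda$, and let $\kappa:=1+\sum_\ell\norm{\vc_\ell}_2^2$. We define the rational Bell cost
\begin{equation}\label{eq:bell}
    b_G:=\kappa\sum_{i=0}^N(1-A_iB_i)+\sum_{\ell\in\Lambda}\ell(A)\,\ell(B).
\end{equation}
For a trace $\tau$ on $\CC[\F_n]$, let $A_i$ and $B_i$ act on the GNS space of $\tr\otimes\tau$ by left and right multiplication with $\Theta_i$. The vector $1$ then defines the state
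\begin{equation*}
    \varphi_\tau\big(v(A)w(B)\big)=(\tr\otimes\tau)\big(v(\Theta)w(\Theta)^*\big)\qquad\text{for words }v,w .
\end{equation*}
If $\tau$ is given by $m\times m$ matrices, the same construction on $M_{3m}\cong\CC^{3m}\otimes\CC^{3m}$ is a strategy. For $\tau=\tau_\one$ we call it the \textit{qutrit strategy}. Its vector is the maximally entangled vector $\Phi\in\CC^3\otimes\CC^3$, and both parties measure the real matrices $\Theta_i(\one)$, which generate $M_3$.

\begin{lem}\label{lem:bell}
We have $m_1^\star(b_G)\geq0$. For each trace $\tau$ and $1\leq j\leq n$,
\begin{equation}\label{eq:transfer}
    \varphi_\tau(b_G)=\tfrac23\tau(f_G),\qquad\varphi_\tau(A_jB_0)=\tfrac13\big(1+2\tau(X_j)\big).
\end{equation}
Every state $\varphi$ with $\varphi(b_G)=0$ equals $\varphi_\tau$ for a trace with $\tau(f_G)=0$.
\end{lem}

\begin{proof}
Lemma~\ref{lem:blocks} gives (\ref{eq:transfer}). With $\Delta_i:=A_i-B_i$ we have
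\begin{equation*}
    2b_G=\sum_\ell\ell(A)^2+\sum_\ell\ell(B)^2+\sum_{i,j}\Big(\kappa I-\sum_\ell\vc_\ell\vc_\ell^T\Big)_{ij}\Delta_i\Delta_j ,
\end{equation*}
and the matrix in brackets is at least $I$. Hence $2b_G-\sum_\ell\ell(A)^2-\sum_i\Delta_i^2$ is a sum of squares of real affine forms. In particular, $m_1^\star(b_G)\geq0$.

Let $\varphi(b_G)=0$, and let $\psi$ be the cyclic vector of its GNS representation. Then $A_i\psi=B_i\psi$ and $\ell(A)\psi=0$. We now follow the usual argument for synchronous correlations~\cite{psstw}. For all words we get $w(B)\psi=w(A)^*\psi$ and
\begin{equation*}
    \langle\psi,A_iw(A)\psi\rangle=\langle B_i\psi,w(A)\psi\rangle=\langle\psi,w(A)A_i\psi\rangle .
\end{equation*}
So $\varphi$ is a trace on the algebra generated by the $A_i$, and $\varphi(v(A)w(B))=\varphi(v(A)w(A)^*)$. The vectors $w(B)\psi$ span a dense subspace and are annihilated by $\ell(A)$, so $\ell(A)=0$. By Lemma~\ref{lem:blocks}, we may assume $A_i=\Theta_i(\bU)$ for a solution $\bU$. Every trace on $M_3\otimes\CC[\F_n]$ has the form $\tr\otimes\tau$. Therefore $\varphi=\varphi_\tau$, and $\tau(f_G)=0$ by (\ref{eq:transfer}).
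\end{proof}

\section{Convergence to optimal moments}\label{sec:main}

\subsection{Case of unique minimizers}

We now list the constraints $t\preceq r_d$. Together they force $U_1=1$, but each finite part of the list leaves room. To keep this room open for the $d$-th relaxation as well, we let the program inspect the relaxation before it continues. Self-reference of this kind is used for nonlocal games in~\cite{mip,mny}.

\begin{thm}\label{thm:main}
There is $N\in\N$ such that for every computable rate $(r_d)$ there are a trace problem with cost $f$ and a Bell problem with cost $b$, both with rational coefficients and at most $N$ variables, with the following properties.
\begin{enumerate}
    \item[a)] We have $f^\star=m_2^\star(f)=0$ and $b^\star=m_1^\star(b)=0$.
    \item[b)] The only minimizer of $f$ is $\tau_\one$. The only minimizer of $b$ is the state $\varphi^\star$ of the qutrit strategy. They satisfy $\tau_\one(X_1)=\varphi^\star(A_1B_0)=1$.
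    \item[c)] For each $d\geq2$, the $d$-th relaxations for $f$ and $b$ have optimal solutions $L$ and $L'$ with
    \begin{equation}\label{eq:slow}
        L(X_1)\leq1-r_d\qquad\text{and}\qquad L'(A_1B_0)\leq1-r_d .
    \end{equation}
    \item[d)] For each $d\geq1$ there are unitary matrices $\bV$ and a strategy with state $\varphi$ such that
    \begin{equation*}
        \tr f(\bV)\leq2^{-d},\quad\tr X_1(\bV)\leq1-r_d\qquad\text{and}\qquad\varphi(b)\leq2^{-d},\quad\varphi(A_1B_0)\leq1-r_d .
    \end{equation*}
\end{enumerate}
\end{thm}

\begin{proof}
Rounding up to powers of two, we may assume that the $r_d$ are dyadic. Put $q_d:=1-r_d+t$. For a unitary $U_1$ we have $\norm{q_d}\leq1$ if and only if $t\preceq r_d$.
\begin{enumerate}
\item \textit{From programs to problems:} Given a program in one variable, let $G$ be its system from Theorem~\ref{thm:compile} and $G'$ the system from Lemma~\ref{lem:collapse}. Set $f:=f_{G'}$ and $b:=b_{G'}$. These costs are computable from the program, and the numbers of variables do not depend on it. Since $\one$ solves $G'$, statement a) holds for every program by Lemma~\ref{lem:bell}.

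\item \textit{Almost minimizers:} Let $T\geq1$, and suppose that all entries of the list in positions up to $T$ are among $q_1,\ldots,q_d$. The scalar unitary $U_1$ with $t=r_d$ satisfies these constraints. Theorem~\ref{thm:compile} b) and Lemma~\ref{lem:collapse} c) give a tuple of unitary matrices whose trace $\tau$ satisfies, by (\ref{eq:transfer}),
\begin{equation}\label{eq:almost}
    \tau(f)\leq2^{-T},\quad\tau(X_1)=1-2r_d,\qquad\varphi_\tau(b)\leq2^{-T},\quad\varphi_\tau(A_1B_0)=1-\tfrac43r_d .
\end{equation}

\item \textit{The program:} Say that a program \textit{passes test $d$} if its two relaxations of level $\max\{d,2\}$ have feasible points $L,L'$ with $L(f)=L'(b)=0$ that satisfy (\ref{eq:slow}). This is a first-order statement over the reals, and hence decidable. By the recursion theorem, there is a program whose $d$-th entry is $q_d$ if this same program passes the tests $1,\ldots,d-1$, and is undefined otherwise. We fix it.

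\item \textit{All tests are passed:} Suppose that test $d$ is the first to fail. Then the whole list is $q_1,\ldots,q_d$, so (\ref{eq:almost}) is available for every $T$. We restrict these states to level $\max\{d,2\}$ and let $T\to\infty$. By compactness we obtain feasible points of cost zero that satisfy (\ref{eq:slow}). This contradicts the failure of test $d$. Hence all tests are passed, which proves c). The list is therefore the infinite sequence $q_1,q_2,\ldots$, and (\ref{eq:almost}) with $T=d$ proves d).

\item \textit{Uniqueness:} By Theorem~\ref{thm:compile} a), each solution of $G$ has $t\preceq r_d$ for all $d$, so $t=0$. By Lemma~\ref{lem:collapse} b), the only solution of $G'$ is $\one$. Thus $\tau_\one$ is the only trace of cost zero, and Lemma~\ref{lem:bell} gives the statement for $b$. \qedhere
\end{enumerate}
\end{proof}

\begin{cor}\label{cor:selftest}
The cost $b$ from Theorem~\ref{thm:main} robustly self-tests the qutrit strategy, and $\omega(2^{-d})\geq r_d/2$ for all $d\geq1$.
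\end{cor}

\begin{proof}
Robustness follows from b) and Lemma~\ref{lem:robust}. The lower bound follows from d).
\end{proof}

The restriction to computable rates in Theorem~\ref{thm:main} is necessary.

\begin{prop}\label{prop:computable}
Consider a trace or Bell problem with rational cost $f$, finite convergence, and a unique minimizer $\varphi^\star$. For each word $w$ there is a computable rate $(r_d)$ such that, for all sufficiently large $d$, every $L\in\cL_d$ with $L(f)\leq f^\star+2^{-d}$ satisfies $|L(w)-\varphi^\star(w)|\leq2r_d$.
\end{prop}

\begin{proof}
By finite convergence, $f^\star$ is algebraic. Let $\delta_d\leq2$ be the diameter of the set of values $L(w)$ for the forms $L$ in the statement. This set contains $\varphi^\star(w)$. The numbers $\delta_d$ are algebraic and can be computed by quantifier elimination. They are non-increasing, and they tend to zero by Lemma~\ref{lem:compact} and uniqueness. For large $d$, let $r_d$ be the least power of two that is at least $\max\{\delta_d/2,2^{-d}\}$, and put $r_d=1$ for the remaining $d$.
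\end{proof}

\begin{rem}[{Comparison to~\cite[Section 5]{schlosser}}]
For $r_d=1/d$, statement d) rules out every inequality $|\tau(X_1)-1|^{\alpha}\leq C\,\tau(f)$ that is independent of the matrix size. So the lemma on almost optimal measures in~\cite{schlosser} has no noncommutative analog. For $r_d$ of order $1/\log d$, statement c) rules out a polynomial rate. Like the theorem in~\cite{schlosser}, it concerns bounds valid for all optimal solutions. The minimizer itself is of course optimal at every exact level.
\end{rem}

\begin{rem}[Stronger hierarchies]
The proof applies to any strengthening of (\ref{eq:relax}) whose feasible sets are compact, contain the truncations of all admissible states, and have first-order descriptions that can be computed from the cost and the level. The problem then depends on the chosen strengthening.
\end{rem}

\subsection{Case of multiple minimizers}

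Under finite convergence, the hierarchy enumerates half-spaces that contain the optimal first moments. The next theorem shows that this is the only restriction on them. It parallels the characterization of entropies of shifts of finite type in~\cite{hm}. For commuting variables, by contrast, the set of optimal first moments is semialgebraic.

\begin{thm}\label{thm:sets}
For a non-empty compact convex set $\bC\subset[-1,1]^n$ the following are equivalent.
\begin{enumerate}
    \item[a)] $\bC$ is the intersection of a recursively enumerable family of closed rational half-spaces.
    \item[b)] $\bC$ is the set of vectors $(\tau(X_j))_{j=1}^n$, where $\tau$ runs through the minimizers of some rational trace problem with finite convergence.
    \item[c)] $\bC$ is the set of vectors $\big(\frac12(3\varphi(A_jB_0)-1)\big)_{j=1}^n$, where $\varphi$ runs through the minimizers of some rational Bell problem with finite convergence.
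\end{enumerate}
The problems can be computed from the enumeration in a). They can be chosen exact at level two and level one, respectively, with a number of variables that depends only on $n$.
\end{thm}

\begin{proof}
Assume a). After scaling, the half-spaces are $\{\ell_k\leq0\}$ for dyadic affine forms $\ell_k$ whose coefficients have absolute sum at most one. Then $q_k:=1+\ell_k(X_1,\ldots,X_n)$ is positive semidefinite at all unitaries, and $\norm{q_k}\leq1$ if and only if $\ell_k(\bX)\preceq0$. Let $G$ be the system that Theorem~\ref{thm:compile} assigns to this list.

For $\vx\in\bC$, scalar unitaries with real parts $x_j$ satisfy all constraints. Letting $T\to\infty$ in Theorem~\ref{thm:compile} b) and passing to a subsequence, we get a trace with $\tau(f_G)=0$ and $\tau(X_j)=x_j$ for $j\leq n$. In particular, $f_G^\star=m_2^\star(f_G)=0$. Conversely, each minimizer $\tau$ gives a solution of $G$. This solution satisfies $\ell_k(\bX)\preceq0$ for all $k$, so $(\tau(X_j))_{j=1}^n\in\bC$. This proves b), and Lemma~\ref{lem:bell} gives c) for $b_G$.

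Assume b) or c). For large $d$, let $\bC_d$ be the set of the corresponding vectors for the optimal solutions of level $d$. By finite convergence, these compact sets decrease and contain $\bC$. By Lemma~\ref{lem:compact}, their intersection is $\bC$. So a rational affine form is negative on $\bC$ if and only if it is negative on some $\bC_d$. For each $d$ this is decidable. Hence these forms are recursively enumerable, and by separation their half-spaces intersect in $\bC$.
\end{proof}

\begin{cor}
There are rational trace and Bell problems, exact at level two and level one, for which the largest distance from an optimal estimator of level $d$ to the set $\bC$ in Theorem~\ref{thm:sets} is not bounded by a multiple of any computable rate.
\end{cor}

\begin{proof}
Let $1-\alpha$ be the sum of $2^{-k-1}$ over all halting machines $k$. The number $\alpha$ is not computable, but $\bC=[0,\alpha]$ satisfies a). The numbers $\max\bC_d$ are computable uniformly in $d$. A computable rate for $\max\bC_d-\alpha$ would therefore make $\alpha$ computable.
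\end{proof}

\section{Robustness of finite-dimensional self-tests}\label{sec:semi}

Robust self-testing requires uniqueness only among limits of strategies. This is weaker than uniqueness among all states, so Proposition~\ref{prop:computable} does not apply. The following restriction remains.

\begin{prop}\label{prop:semi}
Let $b$ be a rational Bell cost with $b^\star=0$, attained by a reference strategy with algebraic entries. Then the set $\{(d,s)\in\N\times\Q:s<\omega(2^{-d})\}$ is recursively enumerable.
\end{prop}

\begin{proof}
We have $s<\omega(2^{-d})$ if and only if, for some rational $\delta>s$, some strategy of cost at most $2^{-d}$ is not $\delta$-close to the reference. The range of $V_A$ involves at most $\dim\tilde H_A\cdot\dim H_A$ dimensions of $H_A'$, and likewise for $V_B$. One further dimension on each side accommodates the remaining part of $\xi$, of which only the norm matters. For fixed dimensions of $H_A$ and $H_B$, the condition is thus a first-order statement over the reals. We search over $\delta$ and the dimensions.
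\end{proof}

To show that there is no other bound on how slowly $\omega$ decays, we need two results from the literature. A \textit{matrix ultraproduct} is a tracial ultraproduct of matrix algebras. It is a von Neumann algebra with a faithful trace. Projections, and partitions of unity into projections, lift to the matrices. In particular, each non-zero corner is again a matrix ultraproduct.

\begin{thm}[{$\mathrm{MIP}^*=\mathrm{RE}$~\cite{mip}; for the synchronous form see also~\cite{bcv}}]\label{thm:mip}
One can compute from a Turing machine $M$ a synchronous game such that the following holds. If $M$ halts, the game has a perfect finite-dimensional synchronous strategy. Otherwise, all finite-dimensional synchronous strategies win with probability at most $1/2$.
\end{thm}

A perfect synchronous strategy consists of one projection for each question and answer. The projections of each question sum to one, and the product of two projections that form a losing pair is zero. Together with $P=P^*=P^2$, these conditions form a finite set $R_M$ of equations with integer coefficients. If $M$ halts, $R_M$ has a solution in matrices. Otherwise it has no solution in a matrix ultraproduct, since lifting one would give strategies whose winning probabilities tend to one.

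\begin{thm}[{Kirchberg; see~\cite[Theorem 6.2.7]{bo}}]\label{thm:kirchberg}
Let $\sigma$ be a trace on a separable unital C$^*$-algebra $\cA$. If $x\otimes y\mapsto\sigma(xy)$ is continuous for the minimal tensor norm on $\cA\otimes\cA^{\mathrm{op}}$, then there is a trace-preserving unital $*$-homomorphism from $\cA$ to a matrix ultraproduct.
\end{thm}

We apply this as in~\cite{kps}.

\begin{lem}\label{lem:embed}
Let $\varphi=\varphi_\tau$ be a pointwise limit of states of strategies. Then $\tau$ is the trace of a tuple of unitaries in a matrix ultraproduct.
\end{lem}

\begin{proof}
Let $\cA$ be the universal C$^*$-algebra of the self-adjoint unitaries $A_i$, and let $\sigma$ be the trace that $\varphi$ induces on it. As a limit of states of strategies, $\varphi$ is continuous for the minimal norm on $\cA\otimes\cA$. We have $\varphi(v\otimes w)=\sigma(vw^{-1})$ for words, and $w\mapsto w^{-1}$ identifies $\cA$ with $\cA^{\mathrm{op}}$. So Theorem~\ref{thm:kirchberg} gives a trace-preserving homomorphism $\pi$ to a matrix ultraproduct $\cM$.

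For polynomials $q$ we have $\sigma(q)=(\tr\otimes\tau)(q(\Theta))$. Since the trace of $\cM$ is faithful, $q(\Theta)=0$ implies $\pi(q)=0$. Hence $\pi$ induces a trace-preserving homomorphism on $M_3\otimes\CC[\F_n]$. Its restriction to $e_{11}\otimes\CC[\F_n]$ realizes $\tau$ in a corner of $\cM$.
\end{proof}

\begin{thm}\label{thm:semi}
There is $N\in\N$ with the following property. For every rate $(r_d)$ that is approximable from below there is a rational Bell cost $b$ in at most $N$ variables, with $b^\star=m_1^\star(b)=0$, that robustly self-tests the qutrit strategy and satisfies
\begin{equation*}
    \omega(2^{-d})\geq r_d/2\qquad\text{for all }d\geq1 .
\end{equation*}
In particular, there is a robust self-test for which $\omega(2^{-d})$ is not bounded by a multiple of any computable rate.
\end{thm}

\begin{proof}
At the scale $t\approx2^{-k}$ we demand perfect strategies for an infinite sequence of games. The games can be won as long as $r_d$ exceeds roughly this scale, and no longer.
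\begin{enumerate}
\item \textit{Infinitely many variables from finitely many:} Let $Z,J_0,J_1,K_0,K_1$ be the averages of five disjoint pairs of the variables $U_2,\ldots,U_{11}$. Put $\Psi_J(x):=\sum_aJ_a^*xJ_a$ and $\Psi_K(x):=\sum_aK_a^*xK_a$, and define the dyadic polynomials $S_j:=\Psi_J(\Psi_K^j(Z))$ for $j\geq0$. Given contraction matrices $z_0,\ldots,z_T$ of equal size, take $Z=D(z_0,\ldots,z_T)$, $J_a=1\otimes\hat J_a$ and $K_a=1\otimes\hat K_a$ from Example~\ref{ex:tree}. Then
\begin{equation*}
    \Psi_K(D(z_0,\ldots,z_T))=D(z_1,\ldots,z_T,0),\qquad\Psi_J(D(z_0,\ldots,z_T))=z_0\otimes1 .
\end{equation*}
Hence $S_j=z_j\otimes1$ for all $j\leq T$.

\item \textit{The games:} For $k\geq0$ and $d\geq1$ we can compute a machine $M$ that halts if and only if $r_d>2^{-k-1}$. We substitute distinct polynomials $S_j$ for the variables of $R_M$, using disjoint sets of indices for different pairs $(k,d)$. After scaling by powers of two we obtain a finite set $R_{k,d}$ of dyadic polynomials, each with coefficients of absolute sum at most one. If $r_d\leq2^{-k-1}$, then $R_{k,d}$ has no solution in a matrix ultraproduct. Finitely many sets $R_{k,d}$ with $r_d>2^{-k-1}$ have a common matrix solution: we bring the perfect strategies to a common size by taking direct sums of copies, and apply Step 1.

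\item \textit{The list:} Put $\chi_k(t):=1+(t-2^{-k-1})(2^{-k+1}-t)$. On $[0,1]$ we have $\chi_k>1$ inside $I_k:=(2^{-k-1},2^{-k+1})$ and $0\leq\chi_k\leq1$ outside $I_k$. The intervals $I_k$ cover $(0,1]$, and $I_k$ is the only one that contains $2^{-k}$. In round $\nu=1,2,\ldots$ we list the polynomials
\begin{equation*}
    \chi_k(t)^\nu g\qquad\text{for }k\leq\nu,\ d\leq\nu,\ g\in R_{k,d}.
\end{equation*}
No round is empty, so the first $d$ entries involve only sets $R_{k,d'}$ with $d'\leq d$. Let $G$ be the system of this list from Theorem~\ref{thm:compile} with $n=11$. Let $G'$ be the system from Lemma~\ref{lem:collapse}, and put $b:=b_{G'}$. As before, $b^\star=m_1^\star(b)=0$, and the number of variables does not depend on $r$.

\item \textit{The self-test is robust:} Let $\varphi$ be a pointwise limit of states of strategies with $\varphi(b)=0$. By Lemmas~\ref{lem:bell} and~\ref{lem:embed}, $\varphi=\varphi_\tau$, where $\tau$ is the trace of a solution of $G'$ in a matrix ultraproduct. Suppose that this solution is not $\one$. By Lemma~\ref{lem:collapse} b), $G$ has a solution $\bU$ in a matrix ultraproduct $\cM$ such that $t$ is invertible and commutes with all $U_j$. Then there are $k$ and a compact interval in $I_k$ whose spectral projection $p$ for $t$ is non-zero. On this interval $\chi_k\geq\eta$ for some $\eta>1$. For $g\in R_{k,d}$, Theorem~\ref{thm:compile} a) gives $\norm{g(\bU)p}\leq\eta^{-\nu}$ for all large $\nu$. So every $R_{k,d}$ with this $k$ has a solution in $p\cM p$. Since $r_d\to0$, this contradicts Step 2. Hence $\tau=\tau_\one$, and Lemma~\ref{lem:robust} applies.

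\item \textit{The lower bound:} Given $d$, choose $k\geq0$ with $2^{-k-1}<r_d\leq2^{-k}$. Take a common matrix solution of $R_{k,1},\ldots,R_{k,d}$, and let $U_1$ be a scalar with $t=2^{-k}$. Among the first $d$ entries of the list, those with index $k$ vanish. The others have norm at most one, because $0\leq\chi_{k'}(2^{-k})\leq1$ for $k'\neq k$. Theorem~\ref{thm:compile} b), Lemma~\ref{lem:collapse} c) and (\ref{eq:transfer}) give a strategy of cost at most $2^{-d}$ with $\varphi(A_1B_0)=1-\frac432^{-k}\leq1-r_d$. Therefore $2\omega(2^{-d})\geq r_d$.
\end{enumerate}
The last statement follows with the rate from Example~\ref{ex:beaver}.
\end{proof}

\section{Discussion on alternative estimators and generic costs}\label{sec:discussion}

\paragraph{Other estimators}
One may hope to do better by selecting a particular optimal solution, or by processing higher pseudo-moments. No computable procedure has a guaranteed rate, even if the optimal first moment is unique.

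\begin{prop}
Let $\mathcal E$ be an algorithm that returns a rational number $\mathcal E(f,d)$ for each rational trace problem $f$ and each $d\geq1$, and let $(r_d)$ be a computable rate. Then there is a rational trace problem $f$, exact at level two, whose minimizers all have the same value $x^\star=\tau(X_1)$, such that $|\mathcal E(f,d)-x^\star|\geq r_d$ for infinitely many $d$.
\end{prop}

\begin{proof}
We enumerate nested intervals $[0,1]=I_1\supset I_2\supset\cdots$, each given by two half-lines. By the recursion theorem, the enumeration may use the cost $f$ that the construction in Theorem~\ref{thm:sets} assigns to it. Given $I_j$, choose $d_j\geq j$ with $r_{d_j}\leq|I_j|/4$. Let $I_{j+1}$ be the right quarter of $I_j$ if $\mathcal E(f,d_j)$ is at most the midpoint of $I_j$, and the left quarter otherwise. The intervals intersect in a single point $x^\star$, whose distance from $\mathcal E(f,d_j)$ is at least $r_{d_j}$ for every $j$.
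\end{proof}

\paragraph{Generic costs}
The transfer from values to minimizers does survive for almost all costs. The reason is the well-known generic quadratic growth that follows from Alexandrov's theorem. Fix a trace or Bell problem $f$ and self-adjoint polynomials $\vh=(h_1,\ldots,h_k)$, for instance the $X_j$ or the $A_iB_j$. For all sufficiently large $d$ put
\begin{equation*}
    f_\vc:=f+\vc^T\vh,\qquad\eta_d:=\sup_{\norm{\vc}_2\leq1}\big(f_\vc^\star-m_d^\star(f_\vc)\big).
\end{equation*}
By Lemma~\ref{lem:compact} and Dini's theorem, $\eta_d\to0$.

\begin{prop}
For almost every $\vc$ in the unit ball, all minimizers $\varphi$ of $f_\vc$ have the same vector $\vx^\star=\varphi(\vh)$. Moreover, there is a constant $C$, depending on $\vc$ but not on $d$ or $\varepsilon\geq0$, such that every $L\in\cL_d$ with $L(f_\vc)\leq m_d^\star(f_\vc)+\varepsilon$ satisfies
\begin{equation*}
    \norm{L(\vh)-\vx^\star}_2\leq C\sqrt{\eta_d+\varepsilon}.
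\end{equation*}
\end{prop}

\begin{proof}
The function $\vc\mapsto f_\vc^\star$ is concave. By Alexandrov's theorem~\cite{eg}, it has a second-order expansion at almost every $\vc$ in the open unit ball. Let $\vx^\star$ be its gradient there. Then there are $C'$ and $0<\rho\leq1-\norm{\vc}_2$ such that, for $\norm{\vv}_2\leq\rho$,
\begin{equation*}
    f_\vc^\star+\varepsilon+\vv^TL(\vh)\geq L(f_{\vc+\vv})\geq f_{\vc+\vv}^\star-\eta_d\geq f_\vc^\star+\vv^T\vx^\star-C'\norm{\vv}_2^2-\eta_d .
\end{equation*}
With $\delta:=\eta_d+\varepsilon$, this gives $\norm{L(\vh)-\vx^\star}_2\leq C's+\delta/s$ for $0<s\leq\rho$. If $0<\delta\leq\rho^2$, take $s=\sqrt\delta$. If $\delta=0$, let $s\to0$. If $\delta>\rho^2$, use that $L(\vh)$ is bounded independently of $d$. For a minimizer $\varphi$ the same inequalities hold with $\delta=0$, so $\varphi(\vh)=\vx^\star$.
\end{proof}

\begin{rem}[Limitations]
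The numbers of variables in Theorems~\ref{thm:main} and~\ref{thm:semi} are absolute constants, but they are large and we have not computed them. Our lower bounds on $\omega$ refer to the value of the given Bell inequality. They do not say that the qutrit strategy is hard to test with another inequality or with the full table of correlations.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

For noncommuting variables, the speed at which the moment-SoS hierarchy finds the optimal value does not control the speed at which it finds the minimizer. For rational problems with finite convergence and a unique minimizer, there is always a computable rate, but it can be slower than any prescribed computable rate. For multiple minimizers, and for the robustness of finite-dimensional self-tests, even a computable rate can fail to exist. Any extension of the rates in~\cite{schlosser} therefore needs further hypotheses, such as a generic cost or stable defining relations.

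Several questions remain. It would be interesting to find the smallest Bell scenario in which a robust self-test fails to be polynomially robust. We also do not know whether the same behavior occurs for a pair of qubits, for games with a perfect strategy, or when robustness is measured by the distance between full tables of correlations.

\section*{Appendix}
\appendix

\section{From unique limit states to robust self-tests}

The relation between self-testing and uniqueness of states is developed in~\cite{pszz,zhao}. We include a short proof of the case we use.

\begin{lem}\label{lem:robust}
Let $b$ be a Bell cost with $b^\star=0$. Suppose that the state $\varphi^\star$ of the qutrit strategy is the only pointwise limit of states of strategies with cost zero. Then $b$ robustly self-tests the qutrit strategy.
\end{lem}

\begin{proof}
Take any sequence of strategies whose costs tend to zero. By compactness and the assumption, their states converge pointwise to $\varphi^\star$. It suffices to show that they are $\delta_k$-close to the qutrit strategy with $\delta_k\to0$.

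Let $\cA$ be as in Lemma~\ref{lem:embed}, and let $\pi:\cA\to M_3$ be the surjection $A_i\mapsto\Theta_i(\one)$. Choose $a_1,a_2,a_3\in\cA$ with $\pi(a_i)=e_{1i}$, and put $s:=\sum_ia_i^*a_i$, so that $\pi(s)=1$. After multiplying each $a_i$ on the right by $\max\{s,1\}^{-1/2}$, we may assume $s\preceq1$. Put $a_0:=(1-s)^{1/2}$, so that $\pi(a_0)=0$. For any representation of $\cA$ on $H$, the map
\begin{equation*}
    V:H\to\CC^3\otimes(H\oplus H),\qquad Vx:=\sum_{i=1}^3e_i\otimes(a_ix,0)+e_1\otimes(0,a_0x)
\end{equation*}
is an isometry. For a strategy we use this isometry on both sides, and we set $\xi:=(\Phi^*\otimes1)(V_A\otimes V_B)\psi$.

With these choices, the square of the left-hand side of (\ref{eq:close}) is the value of the state at an element of the algebraic tensor product $\cA\otimes\cA$ that does not depend on the strategy. Pointwise convergence extends to such elements, because $|\varphi(x\otimes y)|\leq\norm{x}\norm{y}$. For the qutrit strategy we have $Vx=x\otimes(e_1,0)$, so the value is zero. Hence the left-hand sides of (\ref{eq:close}) tend to zero along the sequence. The case $A=B=1$ shows $\norm{\xi}\to1$, so this remains true after normalizing $\xi$.
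\end{proof}

\end{document}
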